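\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\BC}{\operatorname{BC}}

\begin{document}

\title{Sharp Error Asymptotics near Capacity for Deterministic Identification with Feedback over Peak-Limited Poisson ISI Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In event-driven molecular communication, a receiver only has to decide whether one particular message was sent. Zhao, Colomer, Boche and Deppe showed that, with noiseless feedback, deterministic codes identify doubly exponentially many messages over a Poisson channel with inter-symbol interference (ISI). We ask how small the errors of such codes can be, at blocklength $n$ and under a peak constraint. For any fixed taps and all rates in an interval just below capacity, we determine the least sum of the two error probabilities up to a constant factor. It is of order $n^{-1/(2\alpha)}e^{-nD(V_\alpha\|W)}$, where $W$ is the Poisson law at peak intensity and $V_\alpha\propto W^\alpha$ has entropy equal to the rate. Neither the exponent nor the power of $n$ depends on the taps. For positive dark current, memory $o(n)$ and every positive rate below capacity, we determine the logarithm of the least error up to a constant factor, in terms of one spectral parameter of the taps. In this setting, $n^\kappa$ equal taps with $0<\kappa<1$ give a least error of $\exp(-\Theta(n^{1-2\kappa/3}))$.
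\end{abstract}

\section{Introduction}
\label{sec:intro}

In molecular communication, a sender releases molecules into a fluid and a receiver counts those that arrive \cite{farsad}. The usual model for the counts is the discrete-time Poisson channel (DTPC) with a bounded release rate \cite{gohari}.

A receiver that waits for a trigger, such as the command to release a drug, only needs to decide whether one message of interest was sent. This is the identification problem of Ahlswede and Dueck \cite{AD}. With a deterministic encoder and no feedback, the peak-limited memoryless DTPC supports $\exp((\frac12+o(1))n\ln n)$ messages in $n$ slots \cite{bernoulli}. The trade-off between rate and error for deterministic codes without feedback is studied in \cite{reliability}.

Noiseless feedback turns the channel noise into randomness that both terminals know. Deterministic identification with feedback (DIF) then supports $\exp(e^{nR})$ messages. For a discrete memoryless channel of positive Shannon capacity, the largest rate $R$ is the largest output entropy of a single input letter \cite{ADF}. Mross, Deppe and Jorswieck \cite{MDJ} recently found the second-order term at fixed error probabilities for a large class of such channels. To our knowledge, the optimal error exponent of fixed-length DIF codes has not been determined, even without memory.

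Molecules that arrive late cause inter-symbol interference (ISI). Identification over the DTPC with ISI was first studied in \cite{ISI}, where the memory may grow like $n^\kappa$. Zhao, Colomer, Boche and Deppe \cite{ZCBD} added feedback to this model and bounded the DIF capacity from below under a peak constraint. Their code sends a fixed pilot and then a hash value in about $\sqrt n$ slots. With probability $e^{-O(\sqrt n)}$ no molecule is released in these last slots, so the sum of its two error probabilities cannot be smaller than that.

In this work, we show how far this error can be reduced under the same peak constraint. For fixed taps and rates close to capacity, Theorem~\ref{thm:sharp} gives a lower bound for all codes and a construction that meets it within a constant factor. This determines both the error exponent and the order of the polynomial prefactor, and neither depends on the ISI. Theorem~\ref{thm:order} assumes positive dark current and covers all positive rates below capacity and all taps with memory $o(n)$. At distance $\Delta$ from capacity, the least error is $\exp(-\Theta(n\Delta\min\{\Delta,w\}))$, where $w$ is an explicit function of the spectrum of the taps.

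Our code keeps the two stages of \cite{ADF,ZCBD}: it collects a random seed and then sends a tag. As in \cite{MDJ}, we use only seeds whose probability is below a threshold. We end the first stage as soon as the threshold is crossed, which is Tunstall's parsing rule \cite{tunstall}, and spend all remaining slots on the tag. Seeds of variable length also appear in \cite{YU}, in codes whose total length is variable. The counting converses of \cite{ADF,MDJ} spend order $n$ bits to describe each likely output sequence, which is too much to give the prefactor. We describe the encoder instead, through a depth-first search of its output tree, and we use the convolution property of Poisson laws to compare every feedback strategy with constant release. The spectral upper bound adapts the determinant argument of Cover and Pombra for Gaussian feedback capacity \cite{CP}.

\textit{Outline}: Section~\ref{sec:main} describes the model and states the results. Section~\ref{sec:proof} proves them, and Section~\ref{sec:conclusion} lists what remains open.

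\section{System Model and Main Results}
\label{sec:main}

Logarithms are natural, $x^+=\max\{x,0\}$, and $W_\mu$ is the Poisson law with mean $\mu$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

We use the channel of \cite{ZCBD}. It has memory $K$, nonnegative taps $\bp=(p_0,\dots,p_K)$ with $\sum_kp_k=1$, and dark current $\lambda_0\ge0$. We absorb the slot duration $T_s$ into the input, so the peak constraint reads $0\le x_t\le A$ with $A=\hat ET_s>0$. As in the feedback theorem of \cite{ZCBD}, there is no further constraint. Inputs outside the slots $1,\dots,n$ are zero. The receiver observes $Y_1,\dots,Y_{n+K}$. Given the past, $Y_t$ is Poisson with mean
\[
\mu_t=\lambda_0+\sum_{k=0}^Kp_kx_{t-k}\in[\lambda_0,a],\qquad a\triangleq A+\lambda_0 .
\]
A feedback strategy $\boldsymbol f=(f^1,\dots,f^n)$ consists of maps $f^t:\N^{t-1}\to[0,A]$ and sends $x_t=f^t(Y^{t-1})$.

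\begin{definition}
An $(n,N,K,\lambda_1,\lambda_2)$ DIF code consists of feedback strategies $\boldsymbol f_i$ and sets $\mathcal D_i\subset\N^{n+K}$, $i\in[N]$, such that the output laws $P_i$ of the strategies satisfy
\[
P_i(\mathcal D_i^c)\le\lambda_1,\qquad P_i(\mathcal D_j)\le\lambda_2\qquad\text{for all }i\ne j .
\]
For $R>0$, the \emph{least error} $\varepsilon^*(n,R)$ is the infimum of $\lambda_1+\lambda_2$ over all such codes with $N=\lceil\exp(e^{nR})\rceil$.
\end{definition}

Let $W=W_a$ and let $H$ be its entropy. In the settings of both theorems below, $H$ is the DIF capacity, as the formula of \cite{ADF} suggests. The converse for this is noted after \eqref{eq:crude}. For $\alpha\ge1$ put
\[
Z_\alpha=\sum_{y\in\N}W(y)^\alpha,\qquad V_\alpha=W^\alpha/Z_\alpha,\qquad\psi(\alpha)=-\ln Z_\alpha .
\]
Then $\psi'(\alpha)$ and $-\psi''(\alpha)>0$ are the mean and variance of $-\ln W(Y)$ for $Y\sim V_\alpha$, and
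\begin{equation}\label{eq:tilt}
H(V_\alpha)=\alpha\psi'(\alpha)-\psi(\alpha),\qquad D(V_\alpha\|W)=\psi'(\alpha)-H(V_\alpha).
\end{equation}
As $\alpha$ grows from $1$, the function $\psi$ increases from $0$ to $\infty$, and $H(V_\alpha)$ decreases strictly from $H$.

The taps determine the range of rates in our first theorem. An \emph{$m$-frame} is a word $x\in[0,A]^m$ with $x_t=0$ for $t>m-K$. Consecutive frames do not interfere. Let $P_x$ be the law of the $m$ outputs of a frame. For a finitely supported law $\pi$ on $m$-frames, let $P_\pi=\sum_x\pi(x)P_x$. Define
\[
\beta_m=\inf_\pi\sum_{x,y}\pi(x)\min\{P_x(y),P_\pi(y)\},\qquad B(\bp)=\liminf_{m\to\infty}\frac1m\ln\frac1{\beta_m},
\]
with $\beta_0=1$. Thus $\beta_m$ is the least total error in testing whether an output came from a given random frame or from an independent one. The all-zero output shows that $\beta_m\ge e^{-am}$, so $B(\bp)$ is finite. We will also see that
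\begin{equation}\label{eq:Bpos}
B(\bp)\ge\frac1{4K+2}\ln\frac{2}{1+e^{-(\sqrt a-\sqrt{\lambda_0})^2/2}}>0 .
\end{equation}
Let $\alpha_c>1$ solve $\psi(\alpha_c)=B(\bp)$, and put $R_c(\bp)=H(V_{\alpha_c})<H$.

\begin{theorem}\label{thm:sharp}
Fix $A>0$, $\lambda_0\ge0$ and the taps $\bp$. Let $R_c(\bp)<R<H$, and let $\alpha>1$ solve $H(V_\alpha)=R$. Then, as $n\to\infty$,
\[
\varepsilon^*(n,R)\asymp n^{-\frac1{2\alpha}}\,e^{-nD(V_\alpha\|W)},
\]
with constants that may depend on $A,\lambda_0,\bp$ and $R$. The lower bound on $\varepsilon^*$ holds at $R=H(V_\alpha)$ for every $\alpha>1$.
\end{theorem}

Up to a constant factor, the right side is the total probability of the $\lceil e^{nR}\rceil$ most likely sequences under $W^n$. Its exponent is familiar from source coding at rates below the entropy \cite{CK}.

To treat lower rates and growing memory, let $\hat p(\omega)=\sum_kp_ke^{-\mathrm ik\omega}$ and
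\[
\Phi(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\ln\frac{|\hat p(\omega)|^2}{s}\Big)^+d\omega .
\]
This function is continuous and nonincreasing, with $\Phi(0+)=\infty$ and $\Phi(1)=0$. Let $w=w(\bp)\in(0,1)$ be the unique solution of $\Phi(w)=w$.

\begin{theorem}\label{thm:order}
Fix $A>0$ and $\lambda_0>0$. There are $c,C>0$, depending only on $A$ and $\lambda_0$, with the following property. Let the taps depend on $n$ in any way, subject to $K=o(n)$. Fix $0<R<H$ and put $\Delta=H-R$. Then for all sufficiently large $n$,
\[
c\,n\Delta\min\{\Delta,w(\bp)\}\le\ln\frac1{\varepsilon^*(n,R)}\le C\,n\Delta\min\{\Delta,w(\bp)\}.
\]
\end{theorem}

The first part of the next corollary shows that the interval in Theorem~\ref{thm:sharp} has the right order of length. The second part treats the memory scaling of \cite{ISI,ZCBD}.

\begin{corollary}\label{cor}
Fix $A>0$ and $\lambda_0>0$.
\begin{enumerate}
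\item There are $c,C>0$, depending only on $A$ and $\lambda_0$, such that the following holds for all fixed taps. We have $H-R_c(\bp)\ge c\,w(\bp)$. If $R=H(V_\alpha)$ and $H-R\ge C\,w(\bp)$, then $\limsup_n\frac1n\ln(1/\varepsilon^*(n,R))<D(V_\alpha\|W)$.
\item Let $K=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and let all taps equal $1/(K+1)$. Then $\ln(1/\varepsilon^*(n,R))\asymp n^{1-2\kappa/3}$ for every fixed $0<R<H$.
\end{enumerate}
\end{corollary}

\section{Proof of Main Results}
\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

We first record an estimate of Bahadur--Rao type \cite{BR}.

\begin{lemma}\label{lem:tilt}
Fix $\alpha>1$. For $z>0$ and $y\in\N^t$ put $r_y=W^t(y)/z$. There are $c,C>0$, depending only on $a$ and $\alpha$, such that
\begin{align}
\sum_y\min\{r_y,r_y^{2\alpha}\}&\le\frac{Cz^{-\alpha}Z_\alpha^t}{\sqrt{t+1}}&&\text{for all }t\ge0\text{ and }z>0,\label{eq:up}\\
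\sum_y(r_y-1)^+&\ge\frac{cz^{-\alpha}Z_\alpha^t}{\sqrt t}&&\text{for large }t,\text{ if }|\ln z+t\psi'(\alpha)|\le\sqrt t.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
Let $Y\sim V_\alpha^t$. For every $g\ge0$,
\[
\sum_yg(r_y)=z^{-\alpha}Z_\alpha^t\,\E\big[r_Y^{-\alpha}g(r_Y)\big].
\]
The variable $\ln r_Y$ is a constant plus a sum of $t$ i.i.d.\ terms with positive variance and finite third moment. Its mean is $-t\psi'(\alpha)-\ln z$. By the Berry--Esseen theorem, it lies in any given unit interval with probability at most $C/\sqrt{t+1}$. Since $\min\{r^{1-\alpha},r^\alpha\}$ decays exponentially in $|\ln r|$, summing over unit intervals gives \eqref{eq:up}. Under the condition in \eqref{eq:low}, the same theorem gives $\Pr[1\le\ln r_Y\le h]\ge1/\sqrt t$ for a large constant $h$ and all large $t$. On this event, $r_Y^{-\alpha}(r_Y-1)\ge e^{-\alpha h}$.
\end{proof}

For $R=H(V_\alpha)$, define
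\[
\theta_t=t^{-\frac1{2\alpha}}e^{-t\psi'(\alpha)},\qquad\Lambda_t=t^{-\frac1{2\alpha}}e^{-tD(V_\alpha\|W)} .
\]
By \eqref{eq:tilt},
\begin{equation}\label{eq:balance}
\Lambda_t=\theta_te^{tR}=\theta_t^{1-\alpha}Z_\alpha^t/\sqrt t ,
\end{equation}
and $z=\theta_t$ satisfies the condition in \eqref{eq:low} for large $t$. The $J$ most likely sequences have total probability $\min_z\{Jz+\sum_y(W^n(y)-z)^+\}$, so Lemma~\ref{lem:tilt} also proves the remark after Theorem~\ref{thm:sharp}.

\medskip
\noindent\emph{Converse.} We show that many messages have output laws with a large common part. We describe a part of each law with few bits and apply the pigeonhole principle. To choose this part, we charge a price $\eta>0$ for each bit. For $x\ge0$ define
\begin{equation}\label{eq:U}
U_0(x)=x,\qquad U_k(x)=\Big(\sum_{y\in\N}U_{k-1}\big(xW(y)\big)-\eta k\Big)^+ .
\end{equation}
By induction, $U_k$ is convex and $0\le U_k(x)\le x$. For $0\le\mu\le a$ we have $W(y)=\sum_jW_{a-\mu}(j)W_\mu(y-j)$. Applying Jensen's inequality to this average and summing over $y$ gives
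\begin{equation}\label{eq:major}
\sum_yU_k\big(xW(y)\big)\le\sum_yU_k\big(xW_\mu(y)\big).
\end{equation}

\begin{lemma}\label{lem:common}
Let $R>0$ and $K\le n$, and let $n$ exceed a bound that depends only on $R$. Take any $N=\lceil\exp(e^{nR})\rceil$ feedback strategies, any $1\le t\le n+K$ and any $\eta>0$. Then there are a set $\mathcal M\subset[N]$ with $|\mathcal M|\ge\sqrt N$ and a measure $\nu$ on $\N^t$ such that $\nu(y^t)\le P_i(y^t)$ for all $i\in\mathcal M$ and all $y^t$, and the total mass of $\nu$ satisfies
\[
|\nu|\ge e^{-a}\min\big\{U_t(1),\ \tfrac12\eta e^{nR}\big\}.
\]
\end{lemma}

\begin{proof}
We may assume $U_t(1)>0$. View the output histories of length at most $t$ as a tree, in which $v\in\N^{t-k}$ has \emph{height} $k$.

\emph{Step 1: rounding.} At a node $v$ of height $k\ge1$, strategy $i$ determines the next intensity $\mu_i(v)\in[0,a]$. Round it down to $\tilde\mu_i(v)\in\{ja2^{-k}:0\le j<2^k\}$. The rounded value is described by $k$ bits, and
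\[
W_{\mu_i(v)}(y)\ge e^{-a2^{-k}}W_{\tilde\mu_i(v)}(y)\qquad\text{for all }y.
\]
Hence the law $\tilde P_i$ generated by the rounded intensities satisfies $P_i\ge e^{-a}\tilde P_i$ on $\N^t$.

\emph{Step 2: a subtree that pays for its description.} Fix $i$. Call a node $v$ of height $k\ge1$ \emph{active} if $U_k(\tilde P_i(v))>0$ and $v$ is the root or has an active parent. An active node has $\tilde P_i(v)>\eta$, so there are finitely many. For active $v$, consider the active nodes in the subtree rooted at $v$. Let $b(v)$ be the sum of their heights, and let $M(v)$ be the total $\tilde P_i$-probability of those of height $1$. We claim that
\begin{equation}\label{eq:pay}
M(v)-\eta\,b(v)\ge U_k\big(\tilde P_i(v)\big)>0 .
\end{equation}
Put $x=\tilde P_i(v)$. For $k=1$ both sides equal $x-\eta$. For $k>1$, the function $U_{k-1}$ vanishes at the probability of each inactive child. So by induction and \eqref{eq:major},
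\[
M(v)-\eta\,b(v)\ge\sum_yU_{k-1}\big(xW_{\tilde\mu_i(v)}(y)\big)-\eta k\ge\sum_yU_{k-1}\big(xW(y)\big)-\eta k=U_k(x).
\]

\emph{Step 3: the description.} Let $\ell=\lfloor\frac12\log_2N\rfloor$. Visit the active nodes depth first, in lexicographic order, and write down the bits of $\tilde\mu_i(v)$ at each node. Stop when no active node is left, or when the next node would bring the total above $\ell$ bits. Pad the string to length $\ell$. At each moment, the bits already written determine the next node and whether the search stops. Messages with the same string therefore have the same visited nodes and the same rounded intensities at these nodes.

Some string is shared by a set $\mathcal M$ of at least $N2^{-\ell}\ge\sqrt N$ messages. Let $\mathcal T\subset\N^t$ be the set of all children of their visited nodes of height $1$. The laws $\tilde P_i$, $i\in\mathcal M$, agree on $\mathcal T$. Let $\nu$ be $e^{-a}$ times their common restriction to $\mathcal T$.

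If the search visits every active node, then $\tilde P_i(\mathcal T)\ge U_t(1)$ by \eqref{eq:pay}. Otherwise it stops before some node $v^*$. The visited nodes and $v^*$ together need more than $\ell$ bits. At most $t^2$ of these belong to $v^*$ and its ancestors. The other visited nodes form disjoint subtrees that were searched completely. Applying \eqref{eq:pay} to each of them gives $\tilde P_i(\mathcal T)\ge\eta(\ell-t^2)$. For large $n$ this is at least $\frac12\eta e^{nR}$.
\end{proof}

We need two lower bounds on $U_t(1)$. The first is crude. Since $(\sum_js_j-s)^+\ge\sum_j(s_j-s)^+$ for nonnegative numbers, induction in \eqref{eq:U} gives $U_t(1)\ge\sum_y(W^t(y)-\eta t^2)^+$. Take $\eta=e^{-nR}$. If $tH\le nR-n^{2/3}$, this sum tends to $1$ by Chebyshev's inequality for $-\ln W^t(Y^t)$. Hence, for large $n$,
\begin{equation}\label{eq:crude}
|\nu|\ge\tfrac12e^{-a}\qquad\text{if }tH\le nR-n^{2/3}.
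\end{equation}
When $t=n+K$, any two distinct messages $i,j\in\mathcal M$ give
\begin{equation}\label{eq:two}
\lambda_1+\lambda_2\ge P_i(\mathcal D_i^c)+P_j(\mathcal D_i)\ge|\nu| .
\end{equation}
In particular, the error does not vanish if $R>H$ and $K=o(n)$.

The second bound is sharp. Let $R=H(V_\alpha)$, $t=n+K$, $\theta=\theta_t$ and $\eta=\gamma\theta$, where $\gamma>0$ is a small constant. We compare $U_k$ with
\[
G_k(x)=\sum_{y\in\N^k}\big(xW^k(y)-\theta\big)^+ .
\]
By \eqref{eq:low} and \eqref{eq:balance}, $G_t(1)\ge c\Lambda_t$. Put $d_k=(G_k-U_k)^+$, so that $d_0=0$. From $G_k(x)=\sum_yG_{k-1}(xW(y))$ and \eqref{eq:U} we get $U_k(x)\ge(G_k(x)-\eta k)^+-\sum_yd_{k-1}(xW(y))$. Therefore
\[
d_k(x)\le\min\{\eta k,G_k(x)\}+\sum_yd_{k-1}\big(xW(y)\big),
\]
and iterating gives
\begin{equation}\label{eq:loss}
G_t(1)-U_t(1)\le\sum_{k=1}^t\ \sum_{v\in\N^{t-k}}\min\big\{\eta k,\,G_k(W^{t-k}(v))\big\}.
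\end{equation}
The inequality $(r-1)^+\le r^{2\alpha}$ gives $G_k(x)\le\theta(x/\theta)^{2\alpha}Z_{2\alpha}^k$. Define $z_k>0$ by $z_k^{2\alpha}=\gamma k\theta^{2\alpha}/Z_{2\alpha}^k$. Then
\[
\min\{\eta k,G_k(x)\}\le\gamma\theta k\min\{1,(x/z_k)^{2\alpha}\}\le\gamma\theta k\min\{x/z_k,(x/z_k)^{2\alpha}\}.
\]
Put $q=Z_{2\alpha}^{1/2}/Z_\alpha$. Then $q^2=\sum_yV_\alpha(y)^2<1$. By \eqref{eq:up} and \eqref{eq:balance}, the $k$-th term of \eqref{eq:loss} is at most
\[
C\sqrt{\gamma k}\;\frac{\theta^{1-\alpha}Z_\alpha^t\,q^k}{\sqrt{t-k+1}}\le C\sqrt\gamma\,(k+1)q^k\Lambda_t ,
\]
where we used $t\le(k+1)(t-k+1)$. Summing over $k$ gives $U_t(1)\ge(c-C'\sqrt\gamma)\Lambda_t$. Fix $\gamma$ so that this is at least $c\Lambda_t/2$. We also have $\eta e^{nR}=\gamma e^{-KR}\Lambda_t$. Lemma~\ref{lem:common} and \eqref{eq:two} now give
\begin{equation}\label{eq:converse}
\varepsilon^*(n,R)\ge c'e^{-KR}\Lambda_{n+K}
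\end{equation}
for all large $n$ and all taps with $K\le n$, where $c'>0$ depends only on $a$ and $\alpha$. For fixed $K$, this is the lower bound of Theorem~\ref{thm:sharp}.

\medskip
\noindent\emph{Achievability.} The following bound will serve for both theorems.

\begin{lemma}\label{lem:code}
Let $K\le n$ and $0<\theta<1$. Let $\bar Y_1,\bar Y_2,\dots$ be i.i.d.\ with law $W$, and let $\tau=\min\{t:W^t(\bar Y^t)\le\theta\}$. Then
\[
\varepsilon^*(n,R)\le4\,\E\big[\beta_{(n-K-\tau)^+}\big]+2\theta\ln(2N^2).
\]
\end{lemma}

\begin{proof}
For each $m$, fix a law $\pi_m$ on $m$-frames that attains $\beta_m$ within a factor $2$.

The sender starts with the constant input $A$. From slot $K+1$ on, the outputs $\bar Y_t=Y_{K+t}$ are i.i.d.\ with law $W$. If $\tau>n-K$, the receiver rejects. Otherwise both terminals learn the seed $u=\bar Y^\tau$ at the end of slot $K+\tau$. Each seed has probability at most $\theta$. The sender then stays silent for $K$ slots, which empties the channel and leaves $m=n-K-\tau$ output slots. In them it sends an $m$-frame $X_{i,u}$, the tag of message $i$. Let $y$ denote the last $m$ outputs. The receiver accepts $j$ if $P_{X_{j,u}}(y)>P_{\pi_m}(y)$.

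Draw all tags independently, each from the appropriate $\pi_m$. Given a seed, the expected conditional error probabilities of the two types add up to
\[
\sum_{x,y}\pi_m(x)\min\{P_x(y),P_{\pi_m}(y)\}\le2\beta_m .
\]
The type I error also contains the term $\Pr[\tau>n-K]$. Apart from this term, each of the $N^2$ error probabilities is a sum $\Sigma$, over the seeds, of independent variables in $[0,\theta]$. Since $e^s\le1+2s$ on $[0,1]$, we have $\E e^{\Sigma/\theta}\le e^{2\E\Sigma/\theta}$. Hence
\[
\Pr\big[\Sigma>2\E\Sigma+\theta\ln(2N^2)\big]\le\frac1{2N^2}.
\]
By the union bound, some choice of tags avoids all $N^2$ events. This choice is a deterministic code. Adding its two error bounds and using $\beta_0=1$ proves the lemma.
\end{proof}

Next we prove \eqref{eq:Bpos}. Let $\BC(x,x')=\sum_y\sqrt{P_x(y)P_{x'}(y)}$. As computed in \cite{ZCBD}, frames with intensity vectors $\mu$ and $\mu'$ have
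\begin{equation}\label{eq:BC}
\BC(x,x')=\exp\Big(-\frac12\sum_t\big(\sqrt{\mu_t}-\sqrt{\mu'_t}\big)^2\Big).
\end{equation}
Bounding the minimum by the geometric mean and using the Cauchy--Schwarz inequality, we get for every $\pi$
\begin{equation}\label{eq:cutoff}
\beta_m\le\sum_y\sqrt{P_\pi(y)}\sum_x\pi(x)\sqrt{P_x(y)}\le\Big(\sum_{x,x'}\pi(x)\pi(x')\BC(x,x')\Big)^{1/2}.
\end{equation}
Consider the two $(2K+1)$-frames whose first $K+1$ inputs are all $A$ or all $0$. In slot $K+1$ their intensities are $a$ and $\lambda_0$. Concatenate $\lfloor m/(2K+1)\rfloor$ independent fair choices between them and pad with zeros. Then \eqref{eq:BC} and \eqref{eq:cutoff} give \eqref{eq:Bpos}.

Now let $R=H(V_\alpha)>R_c(\bp)$. Then $\psi(\alpha)<B(\bp)$, so there are $b>\psi(\alpha)$ and $C$ with $\beta_m\le Ce^{-bm}$ for all $m$. Take $\theta=\theta_n$. By \eqref{eq:up},
\[
\Pr[\tau>t]=\sum_{y:\,W^t(y)>\theta}W^t(y)\le\frac{C\theta^{1-\alpha}Z_\alpha^t}{\sqrt{t+1}} .
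\]
With constants that may depend on the taps, and with $k=n-t$, it follows that
\[
\E\big[\beta_{(n-K-\tau)^+}\big]\le C\sum_{t=0}^n\Pr[\tau>t]\,e^{-b(n-t)}\le C'\Lambda_n\sum_{k\ge0}\sqrt{k+1}\,e^{-(b-\psi(\alpha))k}=O(\Lambda_n).
\]
By \eqref{eq:balance}, $\theta\ln(2N^2)=O(\Lambda_n)$ as well. Lemma~\ref{lem:code} gives $\varepsilon^*(n,R)=O(\Lambda_n)$, which proves Theorem~\ref{thm:sharp}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:order}}

From now on $\lambda_0>0$, and $c,C$ denote positive constants that depend only on $A$ and $\lambda_0$. They may change from line to line. We begin with four preliminary facts.

First, we use the Bretagnolle--Huber inequality \cite{BH}: for probability laws $P,Q$ and any event $\mathcal E$,
\begin{equation}\label{eq:BH}
P(\mathcal E^c)+Q(\mathcal E)\ge\tfrac12e^{-D(P\|Q)} .
\end{equation}

Second, by \eqref{eq:tilt}, the derivatives of $H-H(V_\alpha)$ and $D(V_\alpha\|W)$ are $\alpha|\psi''(\alpha)|$ and $(\alpha-1)|\psi''(\alpha)|$. Both functions vanish at $\alpha=1$ and are at most $H$, and $|\psi''|\asymp1$ on $[1,2]$. Hence, for all $\alpha>1$,
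\begin{equation}\label{eq:quad}
H-H(V_\alpha)\asymp\min\{\alpha-1,1\},\qquad D(V_\alpha\|W)\asymp\big(H-H(V_\alpha)\big)^2 .
\end{equation}

Third, $|\hat p(\omega)|\ge\cos1>\frac12$ for $|\omega|\le1/(K+1)$. So either $w\ge\frac18$ or $w=\Phi(w)\ge\ln2/(\pi(K+1))$. In particular, $nw\to\infty$ when $K=o(n)$.

Fourth, let $I_L$ be the supremum of $I(F;Y^L)$ over finitely supported random feedback strategies $F$ whose inputs always form an $L$-frame. Take any finitely supported random strategy and continue it from a fixed output history $u$. Then
\begin{equation}\label{eq:window}
\text{the next $m$ outputs carry at most $I_{m+2K}$ nats of information about the strategy.}
\end{equation}
Indeed, an $(m+2K)$-frame can replay the last $K$ inputs that the strategy used along $u$, then follow the strategy from $u$ for $m$ slots, and then stay silent. Its middle $m$ outputs have the required law. By the chain rule, \eqref{eq:window} gives $I_{jm}\le jI_{m+2K}$. Concatenation gives $I_{L+L'}\ge I_L+I_{L'}$. Hence $C_{\rm fb}=\lim_LI_L/L$ exists, and
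\begin{equation}\label{eq:sandwich}
(L-2K)\,C_{\rm fb}\le I_L\le L\,C_{\rm fb}.
\end{equation}

\begin{lemma}\label{lem:spectral}
For all taps, $I_L\le CLw$ for all $L\ge1$, and $\beta_m\le2e^{-cmw}$ for all $m>6K$.
\end{lemma}

\begin{proof}
Let $L>K$, and let $\Pi$ be the $L\times L$ matrix of cyclic convolution with $\bp$. Its eigenvalues in the Fourier basis are $\hat p_k=\hat p(2\pi k/L)$, $0\le k<L$. Let $w_L\in(0,1)$ solve
\[
\sum_k\big(\ln(|\hat p_k|^2/w_L)\big)^+=Lw_L .
\]
For fixed taps, convergence of Riemann sums and monotonicity give $w_L\to w$.

\emph{Step 1: $I_L\le CLw_L$.} The input vector $X$ is a frame, so the intensity vector is $\mu=\lambda_0\mathbf1+\Pi X$. Put $\xi=Y-\mu$. Given $(F,Y^{t-1})$, the variable $\xi_t$ has mean zero. Hence $\Cov\xi$ is diagonal, with entries $v_t=\E\mu_t\in[\lambda_0,a]$. Let $\sigma_t^2\le A^2$ be the mean square error of the best affine predictor of $\mu_t$ from $Y^{t-1}$. Let $\hat\mu_t$ be this predictor, clipped to $[\lambda_0,a]$. Since $D(W_s\|W_{s'})\le(s-s')^2/s'$,
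\[
I(F;Y^L)\le\sum_t\E\,D(W_{\mu_t}\|W_{\hat\mu_t})\le\frac1{\lambda_0}\sum_t\sigma_t^2\le C\sum_t\ln\Big(1+\frac{\sigma_t^2}{v_t}\Big).
\]
We now argue as in \cite{CP}. The determinant of a covariance matrix is the product of the successive affine prediction errors. Also, $\xi_t$ is uncorrelated with $\mu_1,\dots,\mu_t$ and $\xi_1,\dots,\xi_{t-1}$. Therefore
\[
\det\Cov(\mu+\xi)=\prod_t(v_t+\sigma_t^2),\qquad\det\Cov(\mu-\xi)\ge\prod_tv_t .
\]
The average of these two matrices is $\Cov\mu+\Cov\xi$. By concavity of $\ln\det$, and then Hadamard's inequality in the Fourier basis,
\[
\frac12\sum_t\ln\Big(1+\frac{\sigma_t^2}{v_t}\Big)\le\ln\det\Big(\mathrm{Id}+\frac{\Cov\mu}{\lambda_0}\Big)\le\sum_k\ln\Big(1+\frac{|\hat p_k|^2s_k}{\lambda_0}\Big).
\]
Here $s_k\ge0$ are the diagonal entries of $\Cov X$ in that basis, so $\sum_ks_k\le A^2L$. The $k$-th term on the right is at most $(\ln(|\hat p_k|^2/w_L))^++w_Ls_k/\lambda_0$. The sum is therefore at most $(1+A^2/\lambda_0)Lw_L$.

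\emph{Step 2: $\beta_{L+2K}\le2e^{-cLw_L}$.} Let $\mathcal S\subset\mathbb R^L$ be a subspace of dimension $d\ge1$ that is invariant under cyclic shifts. We claim that $[-1,1]^L$ contains $2^d$ points whose projections onto $\mathcal S$ are pairwise at distance at least $\sqrt L/2000$.

Let $g$ be $\sqrt{L/d}$ times a standard Gaussian vector in $\mathcal S$. By shift invariance, each coordinate of $g$ has variance $1$. Let $\bar g$ be $g$ with every coordinate clipped to $[-100,100]$. Then $\E\|g-\bar g\|^2\le L\,\E g_1^4/10^4=3L/10^4$. So $\|g-\bar g\|\le\sqrt L/40$ with probability at least $\frac12$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$, so any ball of radius $\sqrt L/10$ has probability at most $(\sqrt e/10)^d\le4^{-d}$. We can thus greedily choose $4^d/2\ge2^d$ values of $g$ with $\|g-\bar g\|\le\sqrt L/40$ and pairwise distances at least $\sqrt L/10$. The corresponding points $\bar g/100$ prove the claim.

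Put $\delta=1/16000$. For $j\ge0$, let $\mathcal S_j$ be the space of real vectors whose Fourier transform is supported on $\{k:|\hat p_k|^2\ge w_L\delta^{-2j}\}$. Let $d_j$ be its dimension. Only finitely many $d_j$ are positive, and
\[
\sum_jd_j\ge\frac{\sum_k(\ln(|\hat p_k|^2/w_L))^+}{2\ln(1/\delta)}\ge cLw_L .
\]
For each $j$ with $d_j\ge1$, let $\mathcal C_j$ be the set given by the claim for $\mathcal S_j$. Form all words
\[
x=\frac A2\mathbf1+\frac A4\sum_j\delta^jx^{(j)}\in[0,A]^L,\qquad x^{(j)}\in\mathcal C_j .
\]
Suppose that the choices for $x$ and $x'$ first differ at index $j$. Then the projection of $x-x'$ onto $\mathcal S_j$ has norm at least $\frac A4\delta^j(\frac1{2000}-4\delta)\sqrt L=A\delta^{j+1}\sqrt L$. By the definition of $\mathcal S_j$, it follows that $\|\Pi(x-x')\|\ge A\delta\sqrt{Lw_L}$.

Turn each word into an $(L+2K)$-frame by putting its last $K$ entries in front and $K$ zeros at the end. The middle $L$ intensities are then $\lambda_0\mathbf1+\Pi x$. By \eqref{eq:BC}, distinct frames have $\BC\le\exp(-\|\Pi(x-x')\|^2/(8a))\le e^{-cLw_L}$. There are at least $e^{cLw_L}$ frames, so \eqref{eq:cutoff} with uniform $\pi$ completes this step.

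\emph{Step 3: replacing $w_L$ by $w$.} By \eqref{eq:BH}, $\beta_m\ge\frac12e^{-I_m}$. Letting $L\to\infty$ in Steps 1 and 2 thus gives $cw\le C_{\rm fb}\le Cw$. With \eqref{eq:sandwich}, this proves $I_L\le CLw$. For $L>4K$, Step~1 and \eqref{eq:sandwich} give $w_L\ge cI_L/L\ge cC_{\rm fb}\ge cw$. Step~2 with $L=m-2K$ now proves the bound on $\beta_m$.
\end{proof}

\noindent\emph{Converse.} Take any code with $N=\lceil\exp(e^{nR})\rceil$ messages, and let $t=\lfloor(nR-n^{2/3})/H\rfloor$. Let $\mathcal M$ and $\nu$ be as in Lemma~\ref{lem:common} and \eqref{eq:crude}. For $i\in\mathcal M$, define a law $Q_i$ on $\N^{n+K}$ by drawing the first $t$ outputs from $\nu/|\nu|$ and then following strategy $i$. Then $Q_i\le2e^aP_i$.

Let $J$ be uniform on $\mathcal M$, and let $Y\sim Q_J$. The first $t$ outputs are independent of $J$. So by \eqref{eq:window} and Lemma~\ref{lem:spectral}, for large $n$,
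\[
I(J;Y)\le I_{n-t+3K}\le Cn\Delta w .
\]
Apply \eqref{eq:BH} to the joint law of $(J,Y)$, the product of its marginals, and the event $\{Y\in\mathcal D_J\}$. This gives
\[
2e^a(\lambda_1+\lambda_2)+N^{-1/2}\ge\tfrac12e^{-Cn\Delta w}.
\]
Since $N$ is doubly exponential and $nw\to\infty$, we obtain, for large $n$,
\begin{equation}\label{eq:linear}
\ln\big(1/\varepsilon^*(n,R)\big)\le Cn\Delta w .
\end{equation}
It remains to prove the bound $Cn\Delta^2$. If $R<H(V_2)$, then $\Delta\ge c$, and the bound follows from \eqref{eq:linear} because $w<1$. Otherwise $R=H(V_\alpha)$ for some $\alpha\in(1,2]$. Then \eqref{eq:converse}, \eqref{eq:quad} and $K=o(n)$ give $\ln(1/\varepsilon^*)\le nD(V_\alpha\|W)+o(n)\le Cn\Delta^2$.

\medskip
\noindent\emph{Achievability.} Apply Lemma~\ref{lem:code} with $\theta=e^{-n(R+\Delta/4)}$, and put $t=\lceil n(R+\Delta/2)/H\rceil\le n$. For $0\le\rho\le1$ we have $\psi(1+\rho)\ge\rho H-C\rho^2$. By Markov's inequality,
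\[
\Pr[\tau>t]\le\theta^{-\rho}Z_{1+\rho}^t\le\exp\big(-n\rho\Delta/4+Cn\rho^2\big).
\]
Taking $\rho$ to be a small constant multiple of $\Delta$ makes this at most $e^{-cn\Delta^2}$. If $\tau\le t$ and $n$ is large, then $n-K-\tau\ge n\Delta/(3H)>6K$, so Lemma~\ref{lem:spectral} applies. Altogether,
\[
\varepsilon^*(n,R)\le4e^{-cn\Delta^2}+8e^{-cn\Delta w}+Ce^{-n\Delta/4}.
\]
Since $w<1$ and $nw\to\infty$, this proves Theorem~\ref{thm:order}.\hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

For the first part, Lemma~\ref{lem:spectral} gives $B(\bp)\ge cw$. By concavity, $B(\bp)=\psi(\alpha_c)\le(\alpha_c-1)H$. Hence $\alpha_c-1\ge cw$, and \eqref{eq:quad} gives $H-R_c(\bp)\ge cw$. At $R=H(V_\alpha)$, the error exponent is at most $C\Delta w$ by \eqref{eq:linear}, while $D(V_\alpha\|W)\ge c\Delta^2$ by \eqref{eq:quad}. The former is smaller once $\Delta/w$ exceeds a constant.

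For the second part, put $k=K+1$. For $0<\omega\le\pi$,
\[
\frac{4\sin^2(k\omega/2)}{k^2\omega^2}\le|\hat p(\omega)|^2=\frac{\sin^2(k\omega/2)}{k^2\sin^2(\omega/2)}\le\frac{\pi^2}{k^2\omega^2}.
\]
Integrating the upper bound gives $\Phi(s)\le2/(k\sqrt s)$. If $k^{-2}\le s\le(2\pi)^{-2}$, then $\sin^2(k\omega/2)\ge\frac12$ on at least a quarter of the interval $[0,1/(k\sqrt s)]$. At these frequencies $|\hat p|^2\ge2s$, so $\Phi(s)\ge\ln2/(4\pi k\sqrt s)$. The fixed point of $\Phi$ therefore satisfies $w\asymp k^{-2/3}$, and Theorem~\ref{thm:order} gives the claim.\hfill$\square$

\section{Conclusion}
\label{sec:conclusion}

We studied the least error of fixed-length DIF codes over the peak-limited DTPC with ISI. For fixed taps and rates close to capacity, it is determined up to a constant factor by the chance that the channel produces too little randomness, and the ISI affects only that factor. For positive dark current and memory $o(n)$, the ISI becomes the limiting effect once the distance from capacity exceeds a constant multiple of $w(\bp)$.

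Below $R_c(\bp)$, and for growing memory, we have determined the logarithm of the error only up to a constant factor, and only for positive dark current. The exact exponent in that range is open, as is the exact rate at which the formula of Theorem~\ref{thm:sharp} stops holding. Other open problems are an active average constraint and an explicit replacement for the randomly chosen tags.

\begin{thebibliography}{99}

\bibitem{farsad} N.~Farsad, H.~B. Yilmaz, A.~Eckford, C.-B. Chae, and W.~Guo, ``A comprehensive survey of recent advancements in molecular communication,'' \emph{IEEE Commun. Surveys Tuts.}, vol.~18, no.~3, 2016.

\bibitem{gohari} A.~Gohari, M.~Mirmohseni, and M.~Nasiri-Kenari, ``Information theory of molecular communication: Directions and challenges,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol.~2, no.~2, 2016.

\bibitem{AD} R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.

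\bibitem{bernoulli} P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Deterministic identification for Bernoulli channels and related channels with continuous input,'' arXiv:2605.05168, 2026.

\bibitem{reliability} P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Rate-reliability tradeoff for deterministic identification,'' arXiv:2502.02389, 2025.

\bibitem{ADF} R.~Ahlswede and G.~Dueck, ``Identification in the presence of feedback---a discovery of new capacity formulas,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~30--36, 1989.

\bibitem{MDJ} M.~A. Mross, C.~Deppe, and E.~A. Jorswieck, ``The second-order coding rate of identification with noiseless feedback,'' arXiv:2611.41107, 2026.

\bibitem{ISI} M.~J. Salariseddigh, V.~Jamali, U.~Pereg, H.~Boche, C.~Deppe, and R.~Schober, ``Deterministic identification for MC ISI-Poisson channel,'' arXiv:2211.11024, 2022.

\bibitem{ZCBD} Y.~Zhao, P.~Colomer, H.~Boche, and C.~Deppe, ``Identification over Poisson ISI channels: Feedback and molecular applications,'' arXiv:2504.20550, 2025.

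\bibitem{tunstall} B.~P. Tunstall, ``Synthesis of noiseless compression codes,'' Ph.D. dissertation, Georgia Institute of Technology, 1967.

\bibitem{YU} H.~Yamamoto and M.~Ueda, ``Multiple object identification coding,'' arXiv:1410.4612, 2014.

\bibitem{CP} T.~M. Cover and S.~Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~37--43, 1989.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{BR} R.~R. Bahadur and R.~Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol.~31, no.~4, pp.~1015--1027, 1960.

\bibitem{BH} J.~Bretagnolle and C.~Huber, ``Estimation des densit\'es: risque minimax,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~47, pp.~119--137, 1979.

\end{thebibliography}

\end{document}
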